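\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}}
\def\TV{\mathrm{TV}}

\title{Differential Privacy and its equivalence to Generalization for Arbitrary Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Differential Privacy and its equivalence to Generalization}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy implies a well-known generalization inequality: the expected training value of any $[0,1]$-valued score is at most $\kappa$ times its expected test value, plus $\eta/n$. We prove the converse for every algorithm. If an algorithm on $n$ independent records satisfies the inequality, then its subsampled version on $N=O(\kappa n\log(1/\delta)/\epsilon)$ records is, on every data set, within total variation $2\eta+\delta$ of an $(\epsilon,\delta)$-differentially private algorithm. The order of $N$ is optimal. For learning problems it suffices to assume the inequality for iid data. The same construction upgrades On-Average KL-Privacy and random differential privacy to differential privacy without knowledge of the data distribution. It also amplifies any $\delta_0\ll1/n$ to an arbitrary $\delta$ at a cost linear in $n$, where the known route through replicability is quadratic.
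\keywords{differential privacy, generalization, On-Average KL-Privacy, subsampling, statistical learning theory}
\end{abstract}

\section{Introduction}

A published data analysis can go wrong in two ways: it can reveal individual records, and it can describe the sample rather than the population. Differential privacy (DP) \cite{dmns,dkmmn} was designed to prevent the first failure, and it also prevents the second \cite{dfhprr,bnsssu}. In the simplest form of this fact, let $h$ be the output of an $(\epsilon_0,\delta_0)$-DP algorithm on iid records $z_1,\dots,z_n$, and let $z'$ be a fresh record. Every score $q$ with values in $[0,1]$ then obeys
\begin{equation}\label{eq:folk}
\E\,\frac1n\sum_{i=1}^n q(z_i,h)\;\le\;\kappa\,\E\,q(z',h)+\frac{\eta}{n},
\end{equation}
with $\kappa=e^{\epsilon_0}$ and $\eta=n\delta_0$.

The converse is usually regarded as false, since algorithms with short outputs and sample compression schemes generalize without being private \cite{clnrw}. Wang, Lei and Fienberg \cite{wlf} asked whether some weaker form of privacy matches generalization. They defined On-Average KL-Privacy and showed that it equals the generalization error when the algorithm samples from a Gibbs distribution. Their answer restricts the algorithm and gives up worst-case protection, which leaves the following question:
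\begin{itemize}
\item When does generalization imply differential privacy itself, for an arbitrary algorithm, and how much more data does this take?
\end{itemize}
We show that \eqref{eq:folk} characterizes DP, up to subsampling and a small change in the output distribution. We construct a wrapper that is $(\epsilon,\delta)$-DP whatever algorithm it is given. If that algorithm generalizes, the wrapper reproduces the output distribution of its subsampled version, using a factor $O(\kappa\log(1/\delta)/\epsilon)$ more data. This factor is optimal. The result has content for every $\eta<1$, that is, whenever the slack in \eqref{eq:folk} is less than one record. It cannot go further, because publishing one random record satisfies \eqref{eq:folk} with $\kappa=\eta=1$. All our results concern sample size; the wrapper is not computationally efficient.

\paragraph{Related work:}
Cummings et al.\ \cite{clnrw} defined robust and perfect generalization. The first, an additive guarantee for bounded scores, is strictly weaker than DP and does not compose \cite{nsssu}. Ligett and Shenfeld \cite{ls} characterized it by a stability notion that is also weaker than DP. The closest work to ours is that of Bun et al.\ \cite{bghilpss}, who showed that DP, perfect generalization and replicability solve the same statistical tasks (see also \cite{kkmv,mss}). Their reduction from DP squares the sample size, and they prove that this loss is necessary for replicability. In contrast, \eqref{eq:folk} follows from DP at no cost, and the cost of our converse is linear in $n$. Cohen and Nissim \cite{cn} used rare-event tests like ours to formalize singling out, and showed that DP prevents it. Two recent papers \cite{growth,pac} relate private PAC learning to stability under deletions.

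The wrapper draws on known ideas. Its linear program is a scale-free variant of the one used for node-private subgraph counts \cite{knrs}. Randomizing a level that moves by one between adjacent data sets goes back to propose-test-release \cite{dl} and appears in the recursive and shifted inverse mechanisms \cite{cz,fdy}. Wrappers that search for stable subsets of the data appear in \cite{gkkmmz,lrss}. Our step is to solve the program separately for each output, on the posterior distribution of the subsample, and to show by duality that the mass it loses is a generalization error.

\section{Symbols and Notation}

We write $z\in\cZ$ for a record and $h\in\cH$ for an output; both spaces are standard Borel. A randomized algorithm $\cA$ maps $Z\in\cZ^n$ to an output whose law is also written $\cA(Z)$. When $Z\sim\cP$, the law of the output is $\cA(\cP)$. Two data sets are adjacent if they differ in one position. Besides total variation $\TV$ and the divergence $D_{\rm KL}$, we use
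$$H_\kappa(P\|Q)=\int(dP-\kappa\,dQ)_+=\sup_{0\le q\le1}\big(\E_Pq-\kappa\,\E_Qq\big),$$
which is jointly convex in $(P,Q)$. The target privacy parameters always satisfy $0<2\delta\le\epsilon\le1$, while $\epsilon_0,\delta_0\ge0$ are arbitrary.

We run $\cA$ on a resample of a larger data set $S\in\cZ^N$, where $N=nL$ for an integer $L$. Draw positions $b_1,\dots,b_n$ independently, with $b_i$ uniform on a set $T_i\subseteq[N]$, and let $S_b=(S_{b_1},\dots,S_{b_n})$. There are two schemes:
\begin{itemize}
\item \emph{splitting}, where $T_1,\dots,T_n$ are disjoint blocks of size $L$;
\item \emph{the bootstrap}, where every $T_i=[N]$.
\end{itemize}
In both schemes,
\begin{equation}\label{eq:rate}
\sum_{i=1}^n\P(b_i=j)=\frac1L\qquad\text{for all }j\in[N].
\end{equation}
Let $\nu$ be the law of $b$, and write $j\in b$ if some $b_i=j$. The resampled algorithm is $\cA_L(S)=\cA(S_b)$. For fixed $S$, the law $\cP_S$ of $S_b$ is a product of empirical distributions, and under the bootstrap it is iid. Under splitting, $\cA_L(\cD^N)=\cA(\cD^n)$ for every distribution $\cD$.

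\section{Main Results}

We start with the two properties to be compared.

\begin{defi}[Differential Privacy \cite{dmns,dkmmn}]
An algorithm $\cM$ is $(\epsilon_0,\delta_0)$-DP if $\P(\cM(S)\in O)\le e^{\epsilon_0}\P(\cM(S')\in O)+\delta_0$ for all adjacent $S,S'$ and all measurable $O$.
\end{defi}

\begin{defi}[$(\kappa,\eta)$-Generalization]\label{def:gen}
Let $\kappa\ge1$ and let $\cP$ be a product distribution on $\cZ^n$. Draw $Z,Z'\sim\cP$ independently and $h\sim\cA(Z)$. Then $\cA$ is $(\kappa,\eta)$-generalizing on $\cP$ if all measurable $q_1,\dots,q_n:\cZ\times\cH\to[0,1]$ obey
\begin{equation}\label{eq:gen}
\E\min\Big\{1,\sum_{i=1}^nq_i(z_i,h)\Big\}\le\kappa\,\E\sum_{i=1}^nq_i(z_i',h)+\eta .
\end{equation}
\end{defi}

Without the minimum, \eqref{eq:gen} is $n$ times \eqref{eq:folk}, with one score per position. The minimum only weakens the requirement. For iid data nothing beyond \eqref{eq:folk} is needed.

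\begin{lem}[One score suffices]\label{lem:sym}
If $\cA$ satisfies \eqref{eq:folk} on $\cD^n$ for every $[0,1]$-valued $q$, then $\cA$ applied to a random permutation of its input is $(\kappa,\eta)$-generalizing on $\cD^n$.
\end{lem}
\begin{proof}
After the permutation the records are exchangeable given $h$, so both sides of \eqref{eq:gen} are invariant under permuting $q_1,\dots,q_n$. Replace each $q_i$ by their average. The right side is unchanged, and by concavity the left side does not decrease. Now drop the minimum and apply \eqref{eq:folk}, which the permutation does not affect. \qed
\end{proof}

Permuting the input does not change the bootstrap version of $\cA$, so we do this silently whenever we assume \eqref{eq:folk}.

\subsection{The equivalence to differential privacy}

\begin{thm}[Generalization $\Leftrightarrow$ Differential Privacy]\label{thm:equiv}
Let $\cA$ be any algorithm on $n$ records, and let $\cA_L$ use splitting.
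\begin{enumerate}
\item[(a)] Suppose that $\cA$ is $(\kappa,\eta)$-generalizing on every product distribution and
\begin{equation}\label{eq:L}
L\ge 32\,\kappa\log(1/\delta)/\epsilon .
\end{equation}
Then some $(\epsilon,\delta)$-DP algorithm $\cW$ has $\TV(\cW(S),\cA_L(S))\le2\eta+\delta$ for every $S$.
\item[(b)] Suppose that some $(\epsilon_0,\delta_0)$-DP algorithm $\cM$ has $\TV(\cM(S),\cA_L(S))\le\eta$ for every $S$. Then $\cA$ is $(e^{\epsilon_0}L,\;2\eta+N\delta_0)$-generalizing on every product distribution.
\end{enumerate}
If $\cA_L$ uses the bootstrap, then (a) needs generalization only on iid distributions.
\end{thm}

Thus two quantities agree up to a factor $O(\log(1/\delta)/\epsilon)$, with the errors stated in the theorem: the factor $\kappa$ by which $\cA$ overfits, and the amount of subsampling $L$ that brings $\cA$ close to a private algorithm. Part (b) is the usual ghost sample argument. Its case $L=1$, $\eta=0$ says that $(\epsilon_0,\delta_0)$-DP implies $(e^{\epsilon_0},n\delta_0)$-generalization. The new direction is (a). Proofs not given in the text are in the Appendix.

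\begin{remark}[Statistical tasks]
Under splitting, (a) gives $\TV(\cW(\cD^N),\cA(\cD^n))\le2\eta+\delta$ for every $\cD$. So $\cW$ solves any estimation, testing, learning or sampling task that $\cA$ solves, with failure probability larger by at most $2\eta+\delta$.
\end{remark}

\begin{remark}[Subsampling alone is not enough]
Definition~\ref{def:gen} allows $\cA$ to publish its whole input with probability $\eta$, in an encoding that depends on the data. Then $\cA_L$ also exposes records with probability $\eta$, for every $L$. Since $\delta$ may be far smaller than $\eta$, the wrapper has to recognize and suppress such outputs, and it has to do so privately.
\end{remark}

\begin{remark}[Membership tests]
Scores that violate \eqref{eq:gen} form a membership test that looks at the output and one record at a time. Read in the contrapositive, (a) turns any lower bound for solving a task under DP into such a test against every accurate algorithm that uses sufficiently few records.
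\end{remark}

\subsection{A wrapper that is always private}

For a data set $S$, let
$$p_S(b,h)=\nu(b)\,p_{\cA(S_b)}(h),\qquad p_S(h)=\sum_bp_S(b,h).$$
Densities are taken with respect to any measure that dominates the finitely many laws involved.\footnote{Everything below is positively homogeneous in the densities, so the choice does not matter. When two data sets are compared, we use one measure for both.} Here $p_S(h)$ is the density of $\cA_L(S)$. Up to normalization, $p_S(\cdot,h)$ is the posterior distribution of the subsample for an observer who knows $S$ and sees $h$. For an integer $k\ge1$ define
\begin{equation}\label{eq:V}
V_k(S,h)=\max\Big\{\sum_bx_b\;:\;0\le x_b\le p_S(b,h),\quad k\sum_{b\ni j}x_b\le\sum_bx_b\ \ \forall j\in[N]\Big\}.
\end{equation}
This is the largest part of the posterior under which no position has probability above $1/k$ of having been used. It is nonincreasing in $k$ and at most $p_S(h)$.

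Set
$$m=\Big\lceil\frac2\epsilon\log\frac2{\delta^2}\Big\rceil,\qquad w_k=\frac mk\,e^{\epsilon(k-m)/2}.$$
Let $F_S$ be the finite measure on $\cH\cup\{\bot\}$ that has mass $1/\delta$ at a failure symbol $\bot$ and density $\sum_{k=m}^{2m}w_kV_k(S,h)$ on $\cH$. \emph{The wrapper $\cW(S)$ samples from $F_S$, normalized.}

Two lemmas describe $V_k$. The first holds for every algorithm and gives privacy. The second gives accuracy.

\begin{lem}[Shifting the level]\label{lem:shift}
For adjacent $S,S'$ and $k\ge2$,
$$\frac{V_k(S,h)}{k}\le\frac{V_{k-1}(S',h)}{k-1}.$$
\end{lem}
\begin{proof}
Let $S,S'$ differ at position $j_0$, and let $x$ attain $v=V_k(S,h)$. Put $x'_b=x_b$ if $j_0\notin b$ and $x'_b=0$ otherwise. Then $x'_b\le p_{S'}(b,h)$, because $S_b=S'_b$ when $j_0\notin b$. The total mass $v'$ of $x'$ is at least $v-v/k$. For every $j$ we get $\sum_{b\ni j}x'_b\le v/k\le v'/(k-1)$. So $x'$ is feasible for $V_{k-1}(S',h)$, and $v/k\le v'/(k-1)$ proves the claim. \qed
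\end{proof}

\begin{lem}[Generalization spreads the posterior]\label{lem:spread}
If $\cA$ is $(\kappa,\eta)$-generalizing on $\cP_S$, $\theta\in(0,1)$ and $k\le\theta L/\kappa$, then
$$\int V_k(S,h)\,dh\ge1-\frac{\eta}{1-\theta}.$$
\end{lem}

\begin{thm}[The wrapper]\label{thm:wrap}
For every $\cA$, every $L$ and either resampling scheme, $\cW$ is $(\epsilon,\delta)$-DP. Let $\theta\in(0,1)$ and $L\ge16\kappa\log(1/\delta)/(\theta\epsilon)$. For every $S$ such that $\cA$ is $(\kappa,\eta)$-generalizing on $\cP_S$,
$$\TV(\cW(S),\cA_L(S))\le\frac\eta{1-\theta}+\delta .$$
\end{thm}

The definition of $\cW$ involves neither $\kappa$ nor $\eta$. If the generalization assumption is wrong, accuracy suffers but privacy does not.

\subsection{Learning from iid data}

Fix a loss $\ell:\cZ\times\cH\to[0,1]$ with risk $R(h)=\E_{z\sim\cD}\,\ell(z,h)$. The excess risk of an algorithm is $\E R(h)-\inf_{h'}R(h')$. Here we replace $\bot$ by a fixed hypothesis.

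\begin{cor}[Generalizing learners are private learners]\label{cor:learn}
Suppose that, for every $\cD$, the algorithm $\cA$ has excess risk at most $\alpha$ and satisfies \eqref{eq:folk} for all $[0,1]$-valued $q$. Under \eqref{eq:L}, the bootstrap wrapper is $(\epsilon,\delta)$-DP and has excess risk at most $\alpha+2\eta+\delta+1/L$ for every $\cD$.
\end{cor}

Every private learner satisfies \eqref{eq:folk}. At constant accuracy, learning under DP and learning under \eqref{eq:folk}, with constant $\kappa$ and small $\eta$, therefore need the same number of records up to a factor $O(\log(1/\delta)/\epsilon)$, provided $\delta\ll1/N$.

\section{Unbounded Losses and On-Average KL-Privacy}

An additive bound on the generalization error of bounded scores does not imply DP. It does as soon as it covers all scores with a given finite moment.

\begin{cor}[Additive generalization]\label{cor:moment}
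Let $1<p<\infty$. Suppose that for every $\cD$ and every bounded measurable $q$,
\begin{equation}\label{eq:moment}\Big|\E\frac1n\sum_{i=1}^nq(z_i,h)-\E\,q(z',h)\Big|\le g\,\big(\E|q(z',h)|^p\big)^{1/p}.
\end{equation}
Then for every $\eta>0$ there is an
$$N=O\left(\Big(n+\frac{(ng)^p}{\eta^{p-1}}\Big)\frac{\log(1/\delta)}{\epsilon}\right)$$
such that the bootstrap version of $\cA$ on $N$ records is, on every data set, within total variation $2\eta+\delta$ of an $(\epsilon,\delta)$-DP algorithm.
\end{cor}
\begin{proof}
Let $0\le q\le1$ and $x=\E q(z',h)$, so that $\E q(z',h)^p\le x$. Since $t\le1+t^p$ for $t\ge0$, we have $ng\,x^{1/p}\le\eta+(ng)^px/\eta^{p-1}$. Hence \eqref{eq:folk} holds with $\kappa n=n+(ng)^p/\eta^{p-1}$. Apply Lemma~\ref{lem:sym} and Theorem~\ref{thm:equiv}. \qed
\end{proof}

For example, $p=2$ and $g=O(1/\sqrt n)$ say that overfitting is no larger than ordinary sampling error. For constant $\eta$, such an algorithm can be made private with $O(n\log(1/\delta)/\epsilon)$ records.

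The notion of \cite{wlf} concerns a single distribution. Let $Z\sim\cD^n$, and let $Z^{(i)}$ be $Z$ with $z_i$ replaced by a fresh draw. We say that $\cA$ has $\epsilon_0$-On-Average KL-Privacy on $\cD$ if $\E D_{\rm KL}(\cA(Z)\|\cA(Z^{(i)}))\le\epsilon_0$ for each $i$; for symmetric algorithms this is the definition in \cite{wlf}. A replace-one guarantee of this kind is needed only for the true distribution, which the wrapper does not have to know.

\begin{thm}[On-average privacy $\Rightarrow$ Differential Privacy]\label{thm:avg}
Use splitting and assume \eqref{eq:L}. For every $\cD$, the $(\epsilon,\delta)$-DP wrapper satisfies
$$\TV(\cW(\cD^N),\cA(\cD^n))\le\delta+2\sum_{i=1}^n\E H_{\kappa/2}\big(\cA(Z)\|\cA(Z^{(i)})\big).$$
If $\cA$ has $\epsilon_0$-On-Average KL-Privacy on $\cD$ with $\epsilon_0>0$, and $\kappa=2e^{n\epsilon_0/\eta}$, the right side is at most $2\eta+\delta$.
\end{thm}

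\begin{remark}[Posterior sampling]
Suppose that $\cA$ samples with density proportional to $\exp(-\sum_i\ell(z_i,h)-r(h))$ and that the relevant expectations are finite. By \cite[Theorem 4]{wlf}, its On-Average KL-Privacy equals its expected test loss minus its expected training loss. So if this gap is $O(1/n)$, a posterior draw can be reproduced to any constant accuracy under DP from $O(n\log(1/\delta)/\epsilon)$ records, with no bound on the loss.
\end{remark}

\section{Connections to Other Relaxations of DP}

DP with weak parameters is one more sufficient condition for generalization.

\begin{cor}[Amplification]\label{cor:amp}
Let $\cA$ be $(\epsilon_0,\delta_0)$-DP on $n$ records. There is an $(\epsilon,\delta)$-DP algorithm $\cW$ on $N=n\lceil32e^{\epsilon_0}\log(1/\delta)/\epsilon\rceil$ records such that $\TV(\cW(\cD^N),\cA(\cD^n))\le2n\delta_0+\delta$ for every $\cD$.
\end{cor}
\begin{proof}
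Apply Theorem~\ref{thm:equiv}(b) with $L=1$ and $\cM=\cA$, and then part (a). \qed
\end{proof}

Amplification of $\delta$ for general tasks was first obtained by Bun et al.\ \cite{bghilpss}, through replicability and hence at a cost quadratic in $n$. Corollary~\ref{cor:amp} is linear in $n$, allows general output spaces, and starts from any $\delta_0\ll1/n$. Its case $\epsilon_0=0$ covers TV-privacy \cite{bd}.

Random DP \cite{hrw} requires the $(\epsilon_0,\delta_0)$-DP inequality for the pair $(Z,Z^{(i)})$ only with probability $1-\gamma$. It gives $\E H_{e^{\epsilon_0}}(\cA(Z)\|\cA(Z^{(i)}))\le\delta_0+\gamma$, so Theorem~\ref{thm:avg} applies. Table~\ref{tab} collects these conversions. Their outputs have all the properties of DP. These include adaptive composition, which fails in general for On-Average KL-Privacy \cite{fs}.

\begin{table}[tb]
\centering
\begin{tabular}{l|c|c|c}
\hline
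Guarantee of $\cA$ & Assumed for & $\kappa$ & Error\\\hline
$(\kappa,\eta)$-Generalization & all products & $\kappa$ & $2\eta+\delta$\\
$(\epsilon_0,\delta_0)$-DP & all data sets & $e^{\epsilon_0}$ & $2n\delta_0+\delta$\\
Random DP & the true $\cD$ & $2e^{\epsilon_0}$ & $2n(\delta_0+\gamma)+\delta$\\
On-Average KL-Privacy & the true $\cD$ & $2e^{n\epsilon_0/\eta}$ & $2\eta+\delta$\\\hline
\end{tabular}
\caption{Reproducing $\cA(\cD^n)$ under $(\epsilon,\delta)$-DP from $O(\kappa n\log(1/\delta)/\epsilon)$ records. The error is in total variation.}\label{tab}
\end{table}

\section{Examples}

Three examples show that no other conversion can improve the order of Theorem~\ref{thm:equiv}(a), the power $p$ in Corollary~\ref{cor:moment}, or the exponential dependence in Theorem~\ref{thm:avg}. Say that $\cM$ \emph{simulates} $\cA$ on $\cD$ if $\TV(\cM(\cD^N),\cA(\cD^n))\le1/4$.

\begin{thm}[Optimality]\label{thm:lower}
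Let $\cM$ denote any $(\epsilon,\delta)$-DP algorithm on $N$ records.
\begin{enumerate}
\item[(i)] Let $2\cdot10^5\le\kappa\le200n$ and $\delta\le(\epsilon/(\kappa n))^2$. There is a $(\log\kappa,\,0.01/n)$-DP, and hence $(\kappa,0.01)$-generalizing, algorithm $\cA$ such that $\cM$ needs $N=\Omega(\kappa n\log(1/\delta)/\epsilon)$ to simulate it on every $\cD$.
\item[(ii)] Let $U$ be a multiple of $100$ and $\delta\le\epsilon/U$. There is an $\cA$ satisfying \eqref{eq:moment} with $g=2U^{1/p}/n$ such that $\cM$ needs $N\ge(ng/2)^p/(100\epsilon)$ to simulate it on every $\cD$. Its bootstrap version has the same output law on iid data.
\item[(iii)] Let in addition $U\ge10^4n^2$, and put $\epsilon_0=2(\log U)/n$. There is a posterior sampler $\cA$ such that $\cM$ needs $N\ge e^{n\epsilon_0/2}/(100\epsilon)$ to simulate it on every $\cD$ on which it has $\epsilon_0$-On-Average KL-Privacy.
\end{enumerate}
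\end{thm}

By (iii), a generalization gap of order $(\log n)^2/n$ can already make a posterior draw cost superpolynomially many records under DP. A small gap in the training loss controls the mean of the privacy loss, whereas \eqref{eq:gen} controls its tail.

\section{Conclusion}

We showed that the standard generalization guarantee of differential privacy is, up to subsampling and a small total variation error, also sufficient for it. This holds for every algorithm, and we determined the order of the cost in data. The same wrapper turns on-average notions of privacy into worst-case ones.

Two questions remain open. The first is which algorithms admit an efficient wrapper, since \eqref{eq:V} has exponentially many variables. The second concerns algorithms known to generalize only on iid data. For these we reproduce the bootstrap law, which suffices for learning. Reproducing $\cA(\cD^n)$ itself adds the probability of a repeated position, at most $n^2/(2N)$, to the error. We do not know whether a nearly linear number of records suffices in that case.

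\appendix
\section{Proofs of technical results}

\begin{proof}[Lemma~\ref{lem:spread}]
Write $\cP_S=\cD_1\times\dots\times\cD_n$. Fix $h$, and put $a(Z)=\cP_S(Z)\,p_{\cA(Z)}(h)$ for $Z$ in the finite support of $\cP_S$. Then $\sum_Za(Z)=p_S(h)$. Consider the linear program
$$u(h)=\max\Big\{\sum_Zx(Z)\;:\;0\le x\le a,\quad\sum_{Z:z_i=z}x(Z)\le\kappa\,\cD_i(z)\,p_S(h)\ \ \forall i,z\Big\}.$$
Its dual minimizes
$$\kappa\,p_S(h)\sum_{i,z}\cD_i(z)q_i(z)+\sum_Za(Z)t(Z)$$
over $q,t\ge0$ with $t(Z)+\sum_iq_i(z_i)\ge1$. This polyhedron does not depend on $h$, so taking the first optimal vertex in a fixed order gives an optimizer that is measurable in $h$. Truncating $q$ at $1$ and setting $t(Z)=(1-\sum_iq_i(z_i))_+$ preserves optimality. Call the resulting scores $q_i(z,h)$, extended by zero off the support of $\cD_i$. By strong duality,
$$p_S(h)-u(h)=\sum_Za(Z)\min\Big\{1,\sum_iq_i(z_i,h)\Big\}-\kappa\,p_S(h)\sum_{i,z}\cD_i(z)q_i(z,h).$$
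Integrating over $h$ and using \eqref{eq:gen} gives
\begin{equation}\label{eq:lost}
\int\big(p_S(h)-u(h)\big)\,dh\le\eta .
\end{equation}

Next we lift an optimal $x$ from records to positions by $x_b=x(S_b)\nu(b)/\cP_S(S_b)$. Then $0\le x_b\le p_S(b,h)$ and $\sum_bx_b=u(h)$. Given $S_b=Z$, the position $b_i$ is uniform among the positions in $T_i$ that hold $z_i$. For $j\in T_i$ this gives
$$\sum_{b:b_i=j}x_b=\frac{\P(b_i=j)}{\cD_i(S_j)}\sum_{Z:z_i=S_j}x(Z)\le\kappa\,\P(b_i=j)\,p_S(h).$$
Summing over $i$ and using \eqref{eq:rate}, we get
$$\sum_{b\ni j}x_b\le\kappa\,p_S(h)/L\le\theta\,p_S(h)/k .$$

If $u(h)\ge\theta p_S(h)$, then $(x_b)$ is feasible in \eqref{eq:V}, and $V_k(S,h)\ge u(h)$. Otherwise $p_S(h)\le(p_S(h)-u(h))/(1-\theta)$. In both cases
$$p_S(h)-V_k(S,h)\le\frac{p_S(h)-u(h)}{1-\theta},$$
and \eqref{eq:lost} finishes the proof. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:wrap}]
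\emph{Privacy.} Let $S,S'$ be adjacent. By Lemma~\ref{lem:shift},
$$w_kV_k(S,h)\le e^{\epsilon/2}w_{k-1}V_{k-1}(S',h)\qquad(m<k\le2m).$$
The remaining term $w_mV_m(S,h)\le p_S(h)$ has integral at most $1$. The masses at $\bot$ are equal. Hence for every measurable $O\subseteq\cH\cup\{\bot\}$,
\begin{equation}\label{eq:F}
F_S(O)\le e^{\epsilon/2}F_{S'}(O)+1 .
\end{equation}
Let $|F_S|\ge1/\delta$ be the total mass. Apply \eqref{eq:F} to $O=\cH$ with $S$ and $S'$ exchanged. Since $1+\delta\le e^{\epsilon/2}$,
$$|F_{S'}|\le\frac1\delta+1+e^{\epsilon/2}F_S(\cH)\le e^{\epsilon/2}|F_S| .$$
Dividing \eqref{eq:F} by $|F_S|$ now gives
$$\frac{F_S(O)}{|F_S|}\le e^{\epsilon}\,\frac{F_{S'}(O)}{|F_{S'}|}+\delta .$$

\emph{Accuracy.} Let $w=\sum_{k=m}^{2m}w_k$. Then $w\ge w_{2m}=e^{\epsilon m/2}/2\ge\delta^{-2}$, so $|F_S|\le w+1/\delta\le(1+\delta)w$. The density of $F_S$ on $\cH$ is at least $wV_{2m}(S,h)$. So $\cW(S)$ and $\cA_L(S)$ both have density at least $V_{2m}(S,h)/(1+\delta)$, and
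$$\TV(\cW(S),\cA_L(S))\le1-\frac{\int V_{2m}(S,h)\,dh}{1+\delta}\le1-\int V_{2m}(S,h)\,dh+\delta .$$
From $\delta\le1/2$ and $\epsilon\le1$ we get $m\le1+6\log(1/\delta)/\epsilon\le8\log(1/\delta)/\epsilon$. Thus $2m\le\theta L/\kappa$, and Lemma~\ref{lem:spread} applies with $k=2m$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:equiv}]
Part (a) and its bootstrap version follow from Theorem~\ref{thm:wrap} with $\theta=1/2$.

For (b), fix $\cP=\cD_1\times\dots\times\cD_n$ and scores $q_i$, extended by zero to outputs of $\cM$ outside $\cH$. Fill block $T_i$ of $S$ with independent draws from $\cD_i$, so that $Z=S_b\sim\cP$. Let $h\sim\cA(Z)$, $\tilde h\sim\cM(S)$ and $\kappa=e^{\epsilon_0}L$. For an output $y$ define
$$\phi(y)=\kappa\sum_i\E_{z\sim\cD_i}q_i(z,y),\qquad\chi(y)=\mathbf 1\{\phi(y)\le1\},$$
$$G(S,y)=\chi(y)\min\Big\{1,\sum_i\sum_{j\in T_i}q_i(S_j,y)\Big\}.$$
The left side of \eqref{eq:gen} is at most $\P(\phi(h)>1)+\E G(S,h)$, and $\E G(S,h)\le\E G(S,\tilde h)+\eta$.

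For $j\in T_i$, exchange $S_j$ with an independent draw $z_i'\sim\cD_i$ and use DP:
$$\E\,\chi(\tilde h)q_i(S_j,\tilde h)\le e^{\epsilon_0}\E\,\chi(\tilde h)q_i(z_i',\tilde h)+\delta_0 .$$
Summing over all positions gives $\E G(S,\tilde h)\le\E\chi(\tilde h)\phi(\tilde h)+N\delta_0$. Since $0\le\chi\phi\le1$, replacing $\tilde h$ by $h$ costs another $\eta$. Finally, $\P(\phi(h)>1)+\E\chi(h)\phi(h)\le\E\phi(h)$, which is the first term on the right of \eqref{eq:gen}. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:learn}]
We use the resampling argument of \cite{ssss}. Let $S\sim\cD^N$ and $h\sim\cA_L(S)$, and let $\hat R$ be the empirical risk on $S$. The input of $\cA$ is iid from the empirical distribution of $S$, so
$$\E\hat R(h)\le\E\inf_{h'}\hat R(h')+\alpha\le\inf_{h'}R(h')+\alpha .$$
By \eqref{eq:rate}, changing $S_j$ changes the input of $\cA$ with probability at most $1/L$. Exchanging $S_j$ with a fresh record gives $\E R(h)\le\E\ell(S_j,h)+1/L$. Averaging over $j$, the excess risk of $\cA_L$ is at most $\alpha+1/L$. By Lemma~\ref{lem:sym} and Theorem~\ref{thm:equiv}, passing to $\cW$ adds at most $2\eta+\delta$. \qed
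\end{proof}

\begin{proof}[Theorem~\ref{thm:avg}]
Fix $S$. Let $Q=\cA_L(S)$, and let $Q_{i,j}$ be the law of the output given $b_i=j$. Dropping the minimum in \eqref{eq:gen} shows that $\cA$ is $(\kappa,\eta(S))$-generalizing on $\cP_S$, where
$$\eta(S)=\sum_{i=1}^n\frac1L\sum_{j\in T_i}H_\kappa(Q_{i,j}\|Q).$$
Let $Q'_{i,j}$ be the law of the output given $b_i\neq j$. As $L\ge2$, we have $Q\ge Q'_{i,j}/2$, so $H_\kappa(Q_{i,j}\|Q)\le H_{\kappa/2}(Q_{i,j}\|Q'_{i,j})$. Let $b^{(i)}$ be $b$ with $b_i$ moved to a uniformly chosen different position of $T_i$. By joint convexity,
$$\eta(S)\le\sum_i\E_{b,b^{(i)}}H_{\kappa/2}\big(\cA(S_b)\|\cA(S_{b^{(i)}})\big).$$
When $S\sim\cD^N$, the pair $(S_b,S_{b^{(i)}})$ has the law of $(Z,Z^{(i)})$. Apply Theorem~\ref{thm:wrap} with $\theta=1/2$ and average over $S$. This proves the first claim.

For the second, let $\lambda=\kappa/2>1$. The function $t\log t-t+1$ is convex and nonnegative, with slope $\log\lambda$ at $\lambda$. It is therefore at least $(t-\lambda)_+\log\lambda$. Hence $H_\lambda\le D_{\rm KL}/\log\lambda$, and the sum is at most $n\epsilon_0/\log\lambda=\eta$. \qed
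\end{proof}

\begin{proof}[Theorem~\ref{thm:lower}]
We first bound the chance that $\cM$ outputs a point of the support. Draw $x_1,\dots,x_s$ iid uniformly from $[U]$, and let $\cD_x$ be the law of $x_J$ for $J$ uniform on $[s]$. Generate $S\sim\cD_x^N$ from iid labels $J_1,\dots,J_N$, and let $c_a$ be the number of labels equal to $a$. Replacing these $c_a$ records by a fixed point gives a data set that is independent of $x_a$. By group privacy, conditionally on the labels,
$$\P(\cM(S)=x_a)\le e^{\epsilon c_a}(1/U+\delta/\epsilon).$$
Also $\E e^{\epsilon c_a}=(1+(e^\epsilon-1)/s)^N\le e^{2\epsilon N/s}$. Therefore
\begin{equation}\label{eq:support}
\P\big(\cM(S)\in\{x_1,\dots,x_s\}\big)\le s\,e^{2\epsilon N/s}\Big(\frac1U+\frac\delta\epsilon\Big).
\end{equation}

\emph{(i)} Let $\cZ=\mathbb N$ and $v=\kappa/200\in[1000,n]$. Give each value weight $0$, $0.01$ or $v$ according as it occurs zero times, once or at least twice in $Z$. Give an extra symbol weight $n$. Let $\cA$ sample in proportion to these weights.

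Replacing $z_i$ increases the total weight by at most $v\le n$, so it at most doubles it. The only weight that can decrease is that of the value $z_i$. It decreases by a factor of at most $100v$, unless $z_i$ occurred once, in which case its probability was at most $0.01/n$. So $\cA$ is $(\log\kappa,0.01/n)$-DP.

Let $\cD$ be uniform on $s=\lfloor vn/1000\rfloor\ge n$ points, and let $Y$ count the values that occur at least twice. Then
$$\E Y\ge\binom n2\frac1s\Big(1-\frac1s\Big)^{n-2}\ge\frac{n^2}{6s}\ge\frac{166\,n}{v}\ge166 .$$
Multinomial counts are negatively associated \cite{dr}, so $\mathrm{Var}\,Y\le\E Y$. By Chebyshev's inequality, $vY\ge83n$ with probability at least $0.97$. Hence $\cA$ outputs a point of the support with probability at least $0.95$, and $\cM$ does so with probability at least $0.7$. Let $U\to\infty$ in \eqref{eq:support}; the $x_a$ are then distinct with probability tending to one. We obtain
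$$N\ge\frac{s}{2\epsilon}\log\frac{0.7\,\epsilon}{s\delta}\ge\frac{s}{4\epsilon}\log\frac1\delta ,$$
where the last step uses $\sqrt\delta\le\epsilon/(\kappa n)$. Since $s=\Omega(\kappa n)$, this proves (i).

\emph{(ii)} Let $\cZ=\cH=[U]$. With probability $1/2$ each, $\cA$ outputs a uniform point of $[U]$ or a uniformly chosen record. Bootstrapping does not change its output law on iid data. With $z,z'$ iid from $\cD$, the left side of \eqref{eq:moment} equals
$$\frac{|\E q(z,z)-\E q(z',z)|}{2n}.$$
Write $\|q\|=(\E|q(z',h)|^p)^{1/p}$. Every $y$ is output with probability at least $\max\{1/(2U),\cD(y)/2\}$. By Jensen's inequality, $|\E q(z,z)|\le(2U)^{1/p}\|q\|$ and $|\E q(z',z)|\le2^{1/p}\|q\|$. This proves \eqref{eq:moment} with $g=2U^{1/p}/n$.

A simulator outputs a point of the support with probability at least $1/4$. With $s=U/100$, \eqref{eq:support} gives $1/4\le0.02\,e^{2\epsilon N/s}$. Hence $N\ge s/\epsilon=(ng/2)^p/(100\epsilon)$.

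\emph{(iii)} Let $\cZ=\cH=[U]$, with the uniform prior and $\ell(z,h)=(\log U)\mathbf 1\{z\ne h\}$. The posterior is proportional to $U^{n_h}$, where $n_h$ is the number of records equal to $h$. So $\cA$ outputs one of its records with probability at least $1/2$. By \cite[Theorem 4]{wlf}, its On-Average KL-Privacy is
$$(\log U)\,\E\Big[\frac{n_h}n-\cD(h)\Big]\le\frac{\log U}{n}\Big(1+\binom n2\sum_z\cD(z)^2\Big),$$
because $n_h-1$ is at most the number of equal pairs of records. This is at most $\epsilon_0$ whenever $\sum_z\cD(z)^2\le2/n^2$.

For $s=U/100$ we have $\E\sum_z\cD_x(z)^2\le1/s+1/U\le0.0101/n^2$. By Markov's inequality, $\cD_x$ meets the condition with probability at least $0.99$. Then \eqref{eq:support} gives $0.24\le0.02\,e^{2\epsilon N/s}$, so $N\ge s/\epsilon=e^{n\epsilon_0/2}/(100\epsilon)$. \qed
\end{proof}

\begin{thebibliography}{99}
\bibitem{bd} Barber, R.F., Duchi, J.C.: Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451 (2014)
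\bibitem{bnsssu} Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., Ullman, J.: Algorithmic stability for adaptive data analysis. STOC (2016)
\bibitem{bghilpss} Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., Sorrell, J.: Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC (2023)
\bibitem{cz} Chen, S., Zhou, S.: Recursive mechanism: towards node differential privacy and unrestricted joins. SIGMOD (2013)
\bibitem{cn} Cohen, A., Nissim, K.: Towards formalizing the GDPR's notion of singling out. PNAS (2020)
\bibitem{clnrw} Cummings, R., Ligett, K., Nissim, K., Roth, A., Wu, Z.S.: Adaptive learning with robust generalization guarantees. COLT (2016)
\bibitem{dr} Dubhashi, D., Ranjan, D.: Balls and bins: a study in negative dependence. Random Structures \& Algorithms (1998)
\bibitem{dfhprr} Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., Roth, A.: Preserving statistical validity in adaptive data analysis. STOC (2015)
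\bibitem{dkmmn} Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., Naor, M.: Our data, ourselves: privacy via distributed noise generation. EUROCRYPT (2006)
\bibitem{dl} Dwork, C., Lei, J.: Differential privacy and robust statistics. STOC (2009)
\bibitem{dmns} Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. TCC (2006)
\bibitem{fdy} Fang, J., Dong, W., Yi, K.: Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS (2022)
\bibitem{fs} Feldman, V., Steinke, T.: Calibrating noise to variance in adaptive data analysis. COLT (2018)
\bibitem{gkkmmz} Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R., Zhang, C.: User-level differential privacy with few examples per user. NeurIPS (2023)
\bibitem{hrw} Hall, R., Rinaldo, A., Wasserman, L.: Random differential privacy. arXiv:1112.2680 (2011)
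\bibitem{kkmv} Kalavasis, A., Karbasi, A., Moran, S., Velegkas, G.: Statistical indistinguishability of learning algorithms. ICML (2023)
\bibitem{knrs} Kasiviswanathan, S.P., Nissim, K., Raskhodnikova, S., Smith, A.: Analyzing graphs with node differential privacy. TCC (2013)
\bibitem{ls} Ligett, K., Shenfeld, M.: A necessary and sufficient stability notion for adaptive generalization. NeurIPS (2019)
\bibitem{lrss} Linder, E., Raskhodnikova, S., Smith, A., Steinke, T.: Privately evaluating untrusted black-box functions. STOC (2025)
\bibitem{mss} Moran, S., Schefler, H., Shafer, J.: The Bayesian stability zoo. NeurIPS (2023)
\bibitem{nsssu} Nissim, K., Smith, A., Steinke, T., Stemmer, U., Ullman, J.: The limits of post-selection generalization. NeurIPS (2018)
\bibitem{ssss} Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. JMLR (2010)
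\bibitem{wlf} Wang, Y.-X., Lei, J., Fienberg, S.E.: On-Average KL-Privacy and its equivalence to generalization for max-entropy mechanisms. arXiv:1605.02277 (2016)
\bibitem{growth} Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893
\bibitem{pac} The sample complexity of private PAC learning. arXiv:2612.50950
\end{thebibliography}

\end{document}
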